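# Tracing Model Coalitions After Known Leaks: Tight Fingerprint Bounds for a Fixed Number of Leaked Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

OML 1.0 resists coalitions of model hosts by placing the same secret fingerprints in many copies of a model. It also reveals a copy's fingerprints as that copy is audited. We determine the cost of combining the two.

A platform issues $N$ copies, the fingerprint lists of up to $L$ innocent copies become public, and up to $K$ other copies collude. We use the standard binary fingerprinting model, with the marking assumption on unleaked keys. The leaked copies are known to the platform and are chosen independently of the fingerprint assignment. For fixed $L$, large $K$, $N\ge K^{1+\Omega(1)}$ and constant error at most $1/2$, the number of fingerprints needed to name a colluder is

$$\Theta(K^2\ln N)\ \text{ if } L\le1,\qquad \Theta(K^2\ln^3K\,\ln N)\ \text{ if } L=2,\qquad \Theta(K^L\ln N)\ \text{ if } L\ge3.$$

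The upper bounds come from a new hierarchical code. The lower bounds hold even for the average number of fingerprints per copy, and against adaptive audits.

## 1 Introduction

Cheng et al. [1] propose to distribute model weights and enforce licenses afterwards. In their construction, OML 1.0, each copy is fine-tuned on secret (key, response) pairs called fingerprints. An auditor sends keys to a service and checks whether the implanted responses come back.

A model holds only a limited number of fingerprints before its utility drops. It therefore matters how many fingerprints each security guarantee requires.

### 1.1 The Problem of Shared Fingerprints

Cheng et al. [1] and Nasery et al. [2] identify two threats that consume fingerprints, and analyze them separately.

**Collusion.** Hosts with several copies can compare outputs and suppress any fingerprint that is not common to all of them. Fingerprints must therefore be shared between copies. Against arbitrary strategies, [1] uses $O(\binom NK K\ln(N/\delta))$ fingerprints for error $\delta$, and [2] uses $O(2^KK^{K+1}\ln(N/\delta))$. This is the classical problem of Boneh and Shaw [3], for which Tardos [4] obtained $O(K^2\ln(N/\delta))$ and showed that the quadratic dependence is necessary.

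**Leakage.** In [1], the keys of a copy are checked over the life of its license, and a checked pair is no longer secret. A finished license can thus expose a copy's entire list. So can a dispute or a compromised prover.

These threats interact. The fingerprints that constrain a coalition are the widely shared ones, and they are the most likely to appear on a leaked list.

**Previous work on erasures and revocation.** Robust fingerprinting codes [5, 6] tolerate erasures chosen by the coalition. A leak erases positions according to an innocent copy's codeword. Those codes cover this case only by counting that copy as a colluder, and may then accuse it.

Cover-free families [7, 8] guarantee that any $K$ users share a key unknown to $L$ others, but they do not trace a coalition that lies. The trace-and-revoke codes of [9] treat restricted pirate decoders. We know of no earlier tight bound for our problem with $L\ge1$.

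### 1.2 Our Contributions

**Core contribution.** In the model of Section 2, we determine the optimal number of fingerprints up to a constant factor, for every fixed $L$, large $K$, $N\ge K^{1+\Omega(1)}$ and constant error at most $1/2$.

1. **A code that survives leaks.** It is shorter than the direct combination of known codes by a factor $K$ for $L=1$, $K^2/\ln^3K$ for $L=2$, and $K^2$ for $L\ge3$. In particular, one leak costs only a constant factor.
2. **A matching attack for two leaks.** An online coalition forces the extra factor $\ln^3K$ against every code. This is our main lower bound.
3. **A matching bound for three or more leaks.** The unanimous-response attack of [1] is then as costly as any attack, up to a constant factor.

### 1.3 Significance and Scope

Without leaks, the worst-case scheme of [1] can be shortened to Tardos's length. We show that this length remains attainable after one leak and not after two. If half of the copies leak, the scheme of [1] is optimal up to a factor $O(2^KK\ln N)$ (Appendix A.4).

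The lower bounds concern exposure of a copy's *whole* list. They give a platform a quantitative reason to keep its tracing keys out of routine audits.

## 2 Tracing After Leaks: Formal Definition

### 2.1 Schemes and Their Cost

| Symbol | Description |
|---|---|
| $X\in\{0,1\}^{N\times m}$ | $X_{iq}=1$ if copy $i$ holds the fingerprint with key $q$ |
| $m$ | Total number of fingerprints, with one response per key |
| $w=\frac1N\mathbb E\sum_{i,q}X_{iq}$ | Load: the mean number of fingerprints per copy, so $w\le m$ |
| $C$, $D$ | The coalition and the set of leaked copies |
| $y_q\in\{0,1\}$ | $1$ if the service returns the implanted response to $q$ |

**Definition (Scheme).** A scheme consists of a randomized generator of $X$ and a tracer. A key is *live* if no copy in $D$ holds it. The tracer knows $D$ and the generator's coins. It queries live keys, possibly adaptively and each at most once, and names at most one copy.

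Other queries are useless, because the coalition can refuse leaked keys and repeat its earlier answers.

### 2.2 Security Requirement and Adversarial Model

**Adversary model.** The sets $C$ and $D$ are disjoint and are fixed before $X$ is drawn. The coalition knows the scheme and the rows of $D$. On query $q$ it sees $(X_{iq})_{i\in C}$, as in [3, 4]. In particular, when its copies disagree, it can tell which of them hold the fingerprint.

A strategy is *admissible* if it obeys the marking assumption on live keys: $y_q=1$ when all members hold $q$, and $y_q=0$ when none does.

**Requirement (Tracing after leaks).** A scheme is $(K,L,\varepsilon)$-secure if it names a member of $C$ with probability at least $1-\varepsilon$, whenever $1\le|C|\le K$, $|D|\le L$ and the strategy is admissible.

**Why direct approaches fall short.** Fix $L$. In Tardos's code, an expected fraction $O(K^{-L-1/2})$ of the keys are live and common to $K$ colluders. That code therefore needs $\Omega(K^{L+1/2})$ keys (Appendix A.4).

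Alternatively, choose $O(K^L)$ random sets of copies, each omitting every copy with probability $1/K$, and put a separate Tardos code on each set. With constant probability, some set contains $C$ and avoids $D$. This uses $O(K^{L+2}\ln N)$ keys.

### 2.3 Upper Bounds and Limits

We state three results. Their proofs are in Appendix A. Write

$$\Phi_L(K)=\begin{cases}K^2,&L\le1,\\ K^2\ln^3K,&L=2,\\ (K/L)^L,&3\le L\le K.\end{cases}$$

First, a hierarchical code improves on the direct approaches.

**Theorem 1 (Construction).** There is an absolute constant $A$ with the following property. Let $N\ge K\ge2$, $1\le L\le K$ and $0<\delta\le\eta\le1/2$. There is a scheme with

$$m\le A^L\,\Phi_L(K)\ln(N/\delta)\ln(1/\eta)$$

such that, for every $C$, $D$ and strategy allowed in the Requirement:

- it names an innocent copy with probability at most $\delta$;
- it names nobody with probability at most $\eta$;
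- it queries at most $A^LK^2\ln(N/\delta)\ln(1/\eta)$ keys in expectation.

The queries are nonadaptive. The guarantees hold even if the coalition sees its complete rows and all queries before answering.

Second, the unanimous-response attack limits every scheme.

**Theorem 2 (Many leaks).** Let $K\ge4$, $1\le L\le K$ and $N\ge2K$. Every $(K,L,1/2)$-secure scheme has

$$w\ge\frac18\Big(\frac K{2L}\Big)^L\log_2\frac N{8K}.$$

Third, at two leaks a more careful attack is strictly stronger.

**Theorem 3 (Two leaks).** For each $\gamma>0$ there are $c>0$ and $K_0$ such that, for $K\ge K_0$ and $N\ge K^{1+\gamma}$:

- (a) every $(K,0,1/2)$-secure scheme has $w\ge cK^2\ln N$;
- (b) every $(K,2,1/2)$-secure scheme has $w\ge cK^2\ln^3K\,\ln N$.

Part (a) is a version of Tardos's bound for the load. We include it because the same proof gives it.

**Implications.** Fix $L\ge0$, $\gamma>0$ and $\varepsilon\in(0,1/2]$, and let $K$ be large and $N\ge K^{1+\gamma}$. Then the least $m$ and the least $w$ of a $(K,L,\varepsilon)$-secure scheme are both $\Theta(\Phi_L(K)\ln N)$. If $L\le K$ is allowed to grow, the bounds match within a factor $2^{O(L)}$.

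## 3 From Bounds to Mechanisms

### 3.1 A Hierarchical Code

**Core mechanism.** Place the copies at random points of an interval. The tracer uses keys that are absent from a neighborhood of the leaked copies and present far from them.

If the smallest neighborhood contains no colluder, the coalition must answer $1$. When the neighborhood covers everything, it must answer $0$. Its behavior must therefore change as the neighborhood grows, and a Tardos test on each newly covered ring detects the change.

For fixed $L$, there are about $2^{sL}$ possible neighborhoods of width $2^{-s}$. Each ring contains about $K2^{-s}$ colluders, so its test needs about $K^24^{-s}$ keys. The product $K^22^{s(L-2)}$ explains the transition at $L=2$.

The biases and scores are Tardos's [4], and we analyze them through a derivative identity as in [10]. The telescoping across rings resembles the Boneh–Shaw code [3]. The rings are the subtrees used for revocation in [11], grouped by depth.

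**Parameters.** Let $h=\lceil\log_2 (2K)\rceil$. A level-$s$ *cell* is an interval $[j2^{-s},(j+1)2^{-s})\subseteq[0,1)$. For $1\le s\le h$, a *pattern* is a pair $(s,Z)$, where $Z$ is a union of between $1$ and $L$ level-$s$ cells. Let $Z^+$ be the union of their parent cells, and let $P_s$ be the number of level-$s$ patterns. Set

$$\Gamma=\sum_{s=1}^h(P_s4^{-s})^{1/3},\qquad \Delta_s=\frac{(P_s4^{-s})^{1/3}}{2\Gamma}+\frac{2^{-s/2}}5,\qquad \epsilon_s=\frac{2^s\Delta_s}{160KL},$$

$$J=\lceil2^{L+2}\ln(1/\eta)\rceil,\qquad \ell=\ln(JN/\delta),$$

$$m_0=\Big\lceil\ell\sum_rP_r\epsilon_r^{-2}\Big\rceil,\qquad \lambda_s=\frac{\epsilon_s^{-2}}{\sum_rP_r\epsilon_r^{-2}},\qquad a_s=\int_{\epsilon_s^2}^{1-\epsilon_s^2}\frac{dp}{\sqrt{p(1-p)}}.$$

Then $\sum_s\Delta_s\le1$, $\epsilon_s\le1/40$, $a_s\le\pi$ and $\ell\epsilon_s^{-2}\le m_0\lambda_s\le2\ell\epsilon_s^{-2}$.

**Algorithm 1: Embedding and tracing.** Run $J$ independent instances of the following steps. Name any copy that some instance accuses.

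1. **Positions.** Give each copy $i$ an independent uniform position $u_i\in[0,1)$.
2. **Keys.** Independently for each of $m_0$ keys, draw a pattern, giving probability $\lambda_s$ to each level-$s$ pattern. Then draw a bias $p$ with density $1/(a_s\sqrt{p(1-p)})$ on $[\epsilon_s^2,1-\epsilon_s^2]$.
3. **Embedding.** A key with pattern $(s,Z)$ goes to no copy in $Z$ and to every copy outside $Z^+$. Each copy in $Z^+\setminus Z$ receives it independently with probability $p$.
4. **Queries.** For $0\le s\le h$, let $Z_s$ be the union of the level-$s$ cells containing a leaked position. If $D$ is empty, treat $0$ as a leaked position. Query, in index order, the keys whose pattern is some $(s,Z_s)$. All of them are live.
5. **Accusation.** Copy $i$ has *level* $s$ if $u_i\in Z_{s-1}\setminus Z_s$. For such a copy put
$$\sigma_{iq}=\frac{a_s}{m_0\lambda_s}\cdot\frac{X_{iq}-p_q}{\sqrt{p_q(1-p_q)}}$$
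if $q$ has pattern $(s,Z_s)$, and $\sigma_{iq}=0$ otherwise. Accuse $i$ if $S_i=\sum_qy_q\sigma_{iq}>2\pi\epsilon_s$. Copies in $Z_h$ are never accused.

### 3.2 An Attack That Matches at Two Leaks

**Core mechanism.** The coalition lowers its probability of answering gradually, over $H=\Theta(\ln K)$ scales of disagreement. This accounts for a factor $H^2$.

The third factor $H$ comes from ensuring that no member supplies evidence at too many scales. Each member has a weight that grows with its exposure, and heavy members are ignored at coarse scales. Weights change only on a small random sample of keys, so the bookkeeping almost never depends on any single member.

Comparing a smooth attack with its leave-one-out version is Tardos's method [4]. Ignoring overexposed members is related to individual privacy accounting [12, 13], and the doubling rule is a standard multiplicative-weights update.

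**Algorithm 2: The attack.** The inputs are a rate $\beta$ and a set $I$ of $H$ integer scales $s$ with $\sqrt K\le2^s\le K/8$.

Initially $\omega_i=1$ for every member, and $\Psi=K$. Draw $\zeta$ uniformly from $\{1,\dots,\lfloor\sqrt K\rfloor\}$. For each $s\in I$, draw $\nu_s$ uniformly from $\{2^{s-1},\dots,2^s-1\}$. On each live key $q$:

1. **Select scales.** Member $i$ is *active at $s$* if $\omega_i\le8\Psi/(H2^s)$. Let $b_s$ be the number of members inactive at $s$, and let $G=\{s\in I:b_s\le\nu_s\}$.
2. **Answer.** Let $z_q$ be the number of members lacking $q$, and let $z_{q,s}$ count those among them who are active at $s$. Answer $1$ with probability $g(f)=(1-f^4)^2$, where
$$f=\frac1{|G|}\sum_{s\in G}\min\{1,z_{q,s}/2^s\}.$$
3. **Sample.** Draw $\tau_q$, equal to each $s\in I$ with probability $\beta4^{-s}$ and undefined otherwise.
4. **Update.** If $\tau_q=s$ and $\zeta<z_q\le2^{s+1}+\zeta$, perform an *update*: double $\omega_i$ for each member that lacks $q$ and is active at $s$, multiply $\Psi$ by $1+24/H$, and redraw all the thresholds $\nu$.

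Unanimous queries never change the state. The attack therefore does not need to distinguish a common fingerprint from ordinary traffic.

## 4 Conclusion

For binary fingerprints with known leaks, one leaked copy costs a constant factor, two cost a factor $\ln^3K$, and a fixed $L\ge3$ costs $K^{L-2}$. These bounds are tight for large $K$, $N\ge K^{1+\Omega(1)}$ and constant error.

We have not optimized the constants or shown that the factor $\ln(1/\eta)$ is necessary. Keys with several responses, and coalitions that cannot tell which of two outputs is implanted, lie outside our model.

## Appendix A: Proofs for Section 2.3

**Standing conventions.** In the lower bounds, $C$ and $D$ are uniformly random disjoint sets, independent of $X$, with $|C|=K$. The members of $C$ are listed in random order. A secure scheme also succeeds on average over this choice.

### A.1 Proof of Theorem 1 (Construction)

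**Size.** The two terms of $\Delta_s$ give, respectively,

$$\sum_sP_s\epsilon_s^{-2}\le4(160KL)^2\Gamma^3,\qquad \sum_s\epsilon_s^{-2}\le25(160KL)^2.$$

So one instance has $O(K^2L^2\Gamma^3\ell)$ keys and queries $O(K^2L^2\ell)$ of them in expectation. We bound $\Gamma$ in three cases.

- If $L=1$, then $P_s=2^s$ and $\Gamma=O(1)$.
- If $L=2$, then $P_s\le4^s$ and $\Gamma\le h$.
- If $L\ge3$, then $P_s\le(e2^s/L)^L$ when $2^s\ge L$, and $P_s\le2^L$ otherwise. Summing two geometric series gives $\Gamma^3=O((e/L)^L(4K)^{L-2}+2^L)$. Since $K^2\le L^2(K/L)^L$, we get $K^2\Gamma^3\le2^{O(L)}(K/L)^L$.

Multiplying by $J$ and using $\ell=O(L\ln(N/\delta))$ proves both size bounds.

**Innocent copies.** Leaked copies lie in $Z_h$ and are never accused. Fix an instance, its positions, and a copy $i\notin C\cup D$ of level $s$. Put $\theta=\ell/(\pi\epsilon_s)$. The cutoff on the biases gives $|\theta\sigma_{iq}|\le1$.

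Condition on everything except the random bits of row $i$. Then $y$ is fixed, and the $\sigma_{iq}$ are independent with mean zero. Apply $e^x\le1+x+x^2$ for $|x|\le1$, and then average over the independent patterns:

$$\mathbb Ee^{\theta S_i}\le\Big(1+\frac{\theta^2a_s^2}{m_0^2\lambda_s}\Big)^{m_0}\le e^\ell.$$

Thus $\Pr[S_i>2\pi\epsilon_s]\le e^{-\ell}$. A union bound over copies and instances gives $JNe^{-\ell}=\delta$.

**Favorable positions.** Fix an instance. Let $K_s$ be the number of colluders of level $s$, and put $E=\sum_sK_s\epsilon_s$. Call the positions *favorable* if no colluder lies in $Z_h$ and $E\le1/40$.

The measure of $Z_h$ is at most $L2^{-h}\le1/2$. All colluders therefore avoid it with probability at least

$$(1-L2^{-h})^K\ge4^{-KL/2^h}\ge2^{-L}.$$

The ring $Z_{s-1}\setminus Z_s$ contains at most $L$ level-$s$ cells. Conditional on avoiding $Z_h$, each colluder thus has level $s$ with probability at most $2L2^{-s}$, so the conditional mean of $E$ is at most $1/80$. By Markov's inequality, the positions are favorable with probability at least $2^{-L-1}$.

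**Expected coalition score.** Fix favorable positions and put $V_q=\sum_{i\in C}\sigma_{iq}$. Consider any rule $\varphi:\{0,1\}^C\to\{0,1\}$ with $\varphi(\mathbf0)=0$ and $\varphi(\mathbf1)=1$. Write $\varphi_q$ for its value on key $q$.

Let $F_s(p)$ be the mean of $\varphi$ when colluders of level below $s$ have bit $1$, those above $s$ have bit $0$, and those of level $s$ have independent Bernoulli$(p)$ bits. Then

$$F_1(0)=0,\qquad F_s(1)=F_{s+1}(0),\qquad F_h(1)=1.$$

Differentiation gives

$$F_s'(p)=\mathbb E\Big[\varphi\sum_{i\in C\text{ of level }s}\frac{X_i-p}{p(1-p)}\Big],$$

and coupling the bits gives $|F_s'|\le K_s$. Since $Z_s^+=Z_{s-1}$, integration against the bias density yields

$$m_0\,\mathbb E[\varphi_qV_q]=\sum_s\big(F_s(1-\epsilon_s^2)-F_s(\epsilon_s^2)\big)\ge1-2\sum_sK_s\epsilon_s^2\ge0.99. \tag{1}$$

The last step uses $\sum_sK_s\epsilon_s^2\le E^2$, which holds because the $K_s$ are integers. Similarly,

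$$m_0\,\mathbb EV_q^2=\sum_s\frac{K_sa_s^2}{m_0\lambda_s}\le\pi^2E^2<0.01. \tag{2}$$

**Arbitrary strategies.** Let $v_q$ record the bits of $C\cup D$ on $q$ and whether $q$ is queried. We allow the coalition to see the positions and every $v_q$. Put $\mu_q=\mathbb E[V_q\mid v_q]$, which is zero on unqueried keys.

Choose $\varphi$ to minimize $\varphi_q\mu_q$ pointwise, subject to its two endpoint constraints. Every admissible answer then satisfies

$$\sum_{i\in C}S_i\ \ge\ \sum_q\varphi_q\mu_q+\sum_qy_q(V_q-\mu_q).$$

The first sum has independent terms. Conditional on the coalition's view and coins, the second has independent terms of mean zero. The right side therefore has mean at least $0.99$ by (1). By (2), its variance is at most

$$m_0\mathbb E\mu_q^2+m_0\mathbb E\operatorname{Var}(V_q\mid v_q)=m_0\mathbb EV_q^2<0.01.$$

If no colluder is accused, the left side is at most $2\pi E<0.16$. By Chebyshev's inequality, this has probability below $1/2$. Each instance thus accuses a colluder with probability at least $2^{-L-2}$, under any admissible strategy.

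**Repetition.** Given the coalition's views and coins, the hidden parts of the instances are independent. Bound each instance's conditional failure probability by its maximum over admissible answers. These maxima are independent, and each has mean at most $1-2^{-L-2}$. All instances therefore fail with probability at most $(1-2^{-L-2})^J\le\eta$. ∎

### A.2 Proof of Theorem 2 (Many leaks)

Take $|D|=L$. Set $y_q=1$ exactly when $q$ is live and every member holds it, and give the tracer all of $y$. Let $R$ consist of $D$ and all coins of the scheme.

If $C$ were independent of $y$ given $R$, the tracer would succeed with probability at most $K/(N-L)$. Data processing for the success event gives, in bits,

$$\mathrm H(y\mid R)\ \ge\ \mathrm I(C;y\mid R)\ \ge\ \tfrac12\log_2\frac{N-L}K-1\ \ge\ \tfrac12\log_2\frac N{8K}. \tag{3}$$

Consider a key with $a$ holders, and put $p=a/(N-L)$. If $p>1$, the key is never live. Otherwise it is live with probability at most

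$$(1-a/N)^L\le v^L,\qquad v=1-p+L/K.$$

Given $R$ for which it is live, $\Pr[y_q=1\mid R]\le p^K$. A bit of mean $t$ has entropy at most $2\sqrt t$. Since $K\ge4$, this key contributes to $\sum_q\mathrm H(y_q\mid R)$ at most

$$2p^{K/2}v^L\le2p\,e^{L/4}e^{-vK/4}v^L\le2p\,e^{L/4}\Big(\frac{4L}{eK}\Big)^L\le2p\Big(\frac{2L}K\Big)^L.$$

The expected sum of $p$ over all keys is $Nw/(N-L)\le2w$. Hence $\mathrm H(y\mid R)\le4w(2L/K)^L$, and (3) completes the proof. ∎

### A.3 Proof of Theorem 3 (Two leaks)

We may assume $\gamma\le1$.

- For (a), take $D=\emptyset$, and let $I$ contain only the largest $s$ with $2^s\le K/8$. Then $H=1$.
- For (b), take $|D|=2$, and let $I$ contain every $s$ with $\sqrt K\le2^s\le K/8$. Then $H=\Theta(\ln K)$.

In both cases we prove $w=\Omega_\gamma(K^2H^3\ln N)$. Run Algorithm 2 with

$$\beta=\frac{H\ln K}Q,\qquad Q=1+\frac{5120w}{K^2}.$$

For large $K$ we have $\sum_{s\in I}\beta4^{-s}\le1$, as the sampling step requires.

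**Step 1: Few live keys are nearly unanimous.** Let $M_s$ count the live keys with $z_q\le4\cdot2^s$, whether queried or not. We claim that

$$\mathbb E\sum_{s\in I}4^{-s}M_s\le512w/K^2. \tag{4}$$

Every counted key has at least $K/2$ holders in $C$. In case (a) this gives $\mathbb EM_s\le2w$, and $4^{-s}\le256/K^2$ proves (4).

In case (b), $z_q\le4\cdot2^s$ implies $z_q+2\le5\cdot2^s$. A live key therefore contributes at most $34/(z_q+2)^2$ to the sum.

Condition on $X$ and on the set $C\cup D$. A key absent from $z+2$ of these copies is live with probability

$$\binom{z+2}2\Big/\binom{K+2}2\le\frac{(z+2)^2}{K^2},$$

and in that event $z_q=z$. Its expected contribution is thus at most $34/K^2$. The expected number of keys with at least $K/2$ holders in $C\cup D$ is at most $4w$. This proves (4).

**Step 2: The attack is admissible.** An update at scale $s$ doubles at most $3\cdot2^s$ weights, each at most $8\Psi/(H2^s)$. It adds at most $24\Psi/H$ to their sum, so $\sum_i\omega_i\le\Psi$ always holds.

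For a fixed member $i$, the thresholds $8\Psi/(H2^s)$ that lie below $\omega_i$ sum to at most $2\omega_i$. Summing over members gives

$$\sum_{s\in I}b_s2^{-s}\le H/4.$$

Each $s\notin G$ has $b_s>2^{s-1}$. Hence $|G|\ge H/2$ at all times.

If all members hold $q$, then $f=0$ and the answer is $1$. If none does, then $z_{q,s}=K-b_s\ge2^s$ for every $s\in G$, so $f=1$ and the answer is $0$.

**Step 3: A good event.** For a queried key $q$ that member $i$ lacks, let $e_{iq}$ be the sum of $4^{-s}$ over the scales $s\in I$ at which $i$ is active and $\sqrt K<z_q\le2^{s+1}$. If $i$ holds $q$, put $e_{iq}=0$.

Call an execution *good* if:

- (i) $\sum_s4^{-s}M_s\le Q$, and there are at most $10H\ln K$ updates;
- (ii) no queried key has $\tau_q=s$ and $z_q\in\{\zeta+1,\,2^{s+1}+\zeta+1\}$, and $b_s\ne\nu_s+1$ for all $s$ at all times;
- (iii) $\sum_qe_{iq}\le486Q/H$ for every member $i$.

We show that, for large $K$, an execution is good with probability at least $3/4$. We may draw $\tau_q$ for every key in advance.

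For (i), the first condition fails with probability at most $1/10$ by (4). Let $\mathcal T$ be the set of live keys for which $\tau_q$ is defined and $z_q\le4\cdot2^{\tau_q}$. Given the first condition, $\mathbb E|\mathcal T|\le\beta Q=H\ln K$. So $|\mathcal T|\le10H\ln K$ except with further probability $1/10$. Every update comes from a key in $\mathcal T$.

For (ii), only keys in $\mathcal T$ can violate the first condition. The set $\mathcal T$ is independent of $\zeta$, so each does so with probability at most $2/\lfloor\sqrt K\rfloor$. The counts $b_s$ change only at updates, and each fresh $\nu_s$ equals $b_s-1$ with probability at most $2/\sqrt K$. Over the first $10H\ln K$ updates, the additional failure probability is $O(H^2\ln K/\sqrt K)=o(1)$.

For (iii), given the past, $\omega_i$ doubles on key $q$ with probability at least $\beta e_{iq}$. Thus

$$\omega_i^{-1}\exp\Big(\frac\beta2\sum_qe_{iq}\Big)$$

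is a supermartingale starting at $1$. Except with probability $1/K$, its final value is at most $K^2$ for all members. Under (i), $\ln\omega_i\le\ln\Psi\le241\ln K$. Hence $\frac\beta2\sum_qe_{iq}\le243\ln K$, which is (iii).

The total failure probability is at most $1/5+o(1)$.

**Step 4: Removing one member.** Fix a position in the ordered coalition. Let $R$ consist of the scheme's coins, $D$, the other $K-1$ members, $\zeta$, all $\tau_q$, and the sequence of draws of the thresholds $\nu$. Given $R$, the remaining member $i$ is uniform over $N'=N-K-|D|+1\ge N/2$ copies. Let $\mathbb P_i$ be the law of the answer sequence given $R$ and $i$.

Define a reference law $\mathbb P_*$, depending only on $R$, as follows. Run Algorithm 2 with the same parameters on the other $K-1$ members. At each query, let $f_0$ be its value of $f$, and put

$$s_1=\min G,\qquad \phi=2^{-s_1}/|G|.$$

The reference answers $1$ with probability $g(f_0)$ if $f_0>0$, and with probability $g(2\phi)$ if $f_0=0$. The bound $|G|\ge H/2$ of Step 2 applies to this run too.

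An answer sequence determines the tracer's queries, and hence the states of both runs. Call the runs *synchronized* at a query if they have updated on the same earlier keys and now have the same $G$. They then share $\Psi$, the thresholds $\nu$, and the other members' weights.

Removing $i$ lowers each of $z_q$ and $b_s$ by at most one. By (ii) and induction, a good execution is therefore synchronized at every query.

Consider a synchronized query, and put $d=f-f_0$, so that $0\le d\le2\phi$. Let $\Lambda_q$ be the likelihood ratio of the real answer to the reference answer, and let $\chi_q^2=\mathbb E_*(\Lambda_q-1)^2$, conditional on the earlier answers.

*Case 1: $f_0>0$.* Some other member lacking $q$ is active at a scale in $G$, and hence at $s_1$. Thus $f_0\ge\phi$ and $f\le3f_0$, which gives $\Lambda_q\le81$. If $f_0=1$, the two laws coincide. Otherwise

$$g(f_0)-g(f)\le8f^3d\,(1-f_0^4),\qquad g(f_0)(1-g(f_0))\ge(1-f_0^4)^2f_0^4.$$

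Therefore $\chi_q^2\le64f^6d^2/f_0^4\le5184f^2d^2$. There are two subcases.

- Suppose $z_q>\sqrt K$. A scale $s\in G$ contributes to $d$ only if $i$ lacks $q$, is active at $s$, and $z_{q,s}\le2^s$. Then $z_q\le2^s+b_s\le2^{s+1}$, so $s$ is counted in $e_{iq}$. A sum of distinct powers $2^{-s}$ is at most twice its largest term. Hence $d^2\le16e_{iq}/H^2$ and $\chi_q^2=O(e_{iq}/H^2)$.
- Suppose $z_q\le\sqrt K$. Then $f\le2\phi z_q\le4/H$, so $\chi_q^2=O(4^{-s_1}/H^4)$. This key is counted in $M_{s_1}$.

*Case 2: $f_0=0$.* Put $t=1-g(2\phi)$, so that $t\le32\phi^4\le1/2$. The real run answers $0$ with probability at most $t$. Hence $\Lambda_q\le2$ and

$$\chi_q^2\le\frac t{1-t}=O(4^{-s_1}/H^4).$$

Here $z_q\le b_{s_1}+1\le2^{s_1}$, so this key is also counted in $M_{s_1}$.

Summing the cases and using (i) and (iii), every good execution satisfies

$$\sum_q\chi_q^2\le\kappa,\qquad \kappa=A_0Q/H^3, \tag{5}$$

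for an absolute constant $A_0$.

**Step 5: The tracer cannot find that member.** Let $\alpha=4/\gamma$. By Taylor's theorem, there is $B=B(\gamma)$ such that

$$x^\alpha\le1+\alpha(x-1)+B(x-1)^2\qquad(0\le x\le81).$$

Assign to each synchronized query the factor $\Lambda_q^\alpha e^{-B\chi_q^2}$, and to every other query the factor $0$. Synchronization and $\chi_q^2$ are determined before the answer is drawn. Each factor therefore has conditional mean at most $1$ under $\mathbb P_*$. Together with (5), this gives, for every $i$,

$$\sum_{y:\,(i,y)\text{ good}}\mathbb P_*(y)\Big(\frac{\mathbb P_i(y)}{\mathbb P_*(y)}\Big)^\alpha\le e^{B\kappa}.$$

Each $y$ leads the tracer to name at most one copy. Apply Hölder's inequality over the good pairs $(i,y)$ in which $y$ leads to naming $i$:

$$\sum_i\mathbb P_i[\text{good, and }i\text{ is named}]\le(N'e^{B\kappa})^{1/\alpha}.$$

Divide by $N'$, average over $R$, and sum over the $K$ positions. Since $K\le N^{1-\gamma/2}$,

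$$\frac12\le\Pr[\text{a member is named}]\le\frac14+2e^{B\kappa}N^{-\gamma/4}.$$

For large $K$ this forces $\kappa=\Omega_\gamma(\ln N)$. Hence $Q=\Omega_\gamma(H^3\ln N)$ and $w=\Omega_\gamma(K^2H^3\ln N)$. ∎

### A.4 Additional Technical Notes

**On very many leaks.** Let $N-L\ge4K$, and use the attack of A.2. The copy named on the all-zero answer lies in $C$ with probability at most $1/4$. So $(K,L,1/2)$-security requires $\Pr[y\ne0]\ge1/4$.

Given $X$ and $C\cup D$, a key has $y_q=1$ for at most one way of splitting this set. Hence

$$m\ge\frac14\binom{K+L}K,$$

which is the usual cover-free counting argument. For $L=\lceil N/2\rceil$ this is at least $2^{-K-2}\binom NK$.

The worst-case scheme of [1] gives fingerprints to every $K$-subset of copies. Its live keys form the same scheme on $N-L$ copies, so its guarantee persists while $K\le\sqrt{(N-L)/2}$. In that range, for $K\ge2$ and constant error, it is within $O(2^KK\ln N)$ of optimal when half of the copies leak.

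**On Tardos's code.** Its biases follow a truncated arcsine law. For fixed $L$, the same attack has

$$\Pr[y_q=1]=O\Big(\int_0^1p^{K-1/2}(1-p)^{L-1/2}\,dp\Big)=O(K^{-L-1/2}).$$

The requirement $\Pr[y\ne0]\ge1/4$ then gives $m=\Omega(K^{L+1/2})$.

**On unknown leaks.** The tracer must be told $D$ if the error is to be small. Take three copies, of which any two collude and the third has leaked. Their majority vote is an admissible strategy in all three cases, and it produces the same answers. A tracer that does not know $D$ therefore errs with probability at least $1/3$ in one of the cases, however many fingerprints it uses.
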